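# Unconditional Limits of Isotone Methods for Linear Interval Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study enclosure methods whose instructions are fixed once the midpoint of the system is known and are monotone in the radii. They include all straight-line computations in interval arithmetic, with any preconditioning derived from the midpoint. It is proved, without complexity assumptions, that each such method of polynomial length fails on some $n\times n$ system which remains regular when its radii are multiplied by $\Omega(n/\log^7 n)$. Within this class, strong regularity is therefore an optimal solvability condition up to a polylogarithmic factor. Even length $2^{n^{1/7}}$ does not guarantee a finite bound on a component whose exact range is given by two point systems. For strongly regular systems, such methods of polynomial length overestimate widths in the worst case by a factor $2^{\Omega(n/\log^{17}n)}$, and by a power of $n$ when only one row and the right-hand side are uncertain.

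**Keywords**

Linear interval equations, enclosure, inclusion isotonicity, strong regularity, monotone real circuits

## 1 Introduction

Consider a square system of linear interval equations

$$A^Ix=b^I,\qquad A^I=[A_c-\Delta,A_c+\Delta],\quad b^I=[b_c-\delta,b_c+\delta], \tag{1.1}$$

of size $n$, with solution set $X=\{x;\ Ax=b,\ A\in A^I,\ b\in b^I\}$. We call $(A_c,b_c)$ its *midpoint* and $(\Delta,\delta)$ its *radii*. An *enclosure* is a box $[\underline y,\overline y]\supseteq X$. When $A^I$ is regular (contains no singular matrix), the smallest enclosure is denoted by $[\underline x,\overline x]$. The standard methods [1], [12] compute enclosures in interval arithmetic, usually after preconditioning and under the assumption of *strong regularity*, $\varrho(|A_c^{-1}|\Delta)<1$.

Rohn [18] showed that, unless P = NP, no polynomial-time algorithm keeps the absolute overestimation polynomially bounded, even if only one row of $A^I$ is uncertain and $\varrho(|A_c^{-1}|\Delta)=0$. He applied this to the interval Gaussian algorithm, to explicit bounds and to preconditioning. Bounding the relative overestimation (Kreinovich and Lakeyev [10]) and checking regularity (Poljak and Rohn [14]) are NP-hard as well.

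These results are conditional, and they treat all algorithms alike. They do not tell us how much a cleverer use of interval arithmetic could gain. Can it get substantially past strong regularity? Can it give good bounds at least when good bounds are easy to compute by other means?

We answer both questions in the negative for *isotone programs*. Such a program may depend on the midpoint in any way, but it processes the radii by monotone operations only. For programs of polynomial length, the worst-case results are as follows.

| Systems | Every isotone program | For comparison |
|---|---|---|
| regular | fails on a system that stays regular with radii $\Omega(n/\log^7n)$ times larger (Theorem 1) | the classical bound succeeds if this factor is $6n$ (Rump [20]) |
| $\varrho(\lvert A_c^{-1}\rvert\Delta)=0$ | overestimates a width by the factor $2^{\Omega(n/\log^{17}n)}$ (Theorem 2) | the classical bound loses at most $4^n$ |
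| one uncertain row, form (3.3) | overestimates a width by the factor $n^{\Omega(1)}$ (Theorem 3) | semidefinite programming loses at most $1.79$ |

The failure in Theorem 1 is not caused by NP-hardness: the exact bounds in question take $O(n^3)$ ordinary arithmetic operations.

The starting observation is that, for a fixed midpoint, an interval computation is a monotone real circuit in the sense of Pudlák [15] and Haken and Cook [9]. Exponential gaps between monotone and general circuits are known from Tardos [21] and, for linear-algebraic functions, from [6], [8]. We use Razborov's approximation method [17] in the form given by Cavalar, Göös, Riazanov, Sofronova and Sokolov [5]. Our contribution lies in the interval systems that turn this method into the bounds above. Monotone real circuits have been used against branch-and-bound in [7], and limits of interval arithmetic for ReLU networks are proved in [11]. We know of no earlier unconditional superpolynomial lower bound for general interval computations on (1.1).

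## 2 Preliminaries

We write $e$ for a vector of ones, $\|\cdot\|$ for the Euclidean and spectral norms, $\log$ for $\log_2$, and $\overline R=[-\infty,+\infty]$.

An *isotone program* of length $s$ is a sequence $g_1,\dots,g_s$ in which each $g_i$ is an input, a constant, or

$$g_i=\varphi_i(g_{i_1},g_{i_2},g_{i_3},g_{i_4}),\qquad i_1,\dots,i_4<i,$$

where $\varphi_i:\overline R^4\to\overline R$ is any function nondecreasing in each argument. A nondecreasing function given only on a subset of $\overline R^4$ is admissible too, since it extends by $z\mapsto\sup\{\varphi(z');\ z'\le z\}$.

An *isotone program for the midpoint* $(A_c,b_c)$ has the entries of $\Delta$ and $\delta$ as inputs, and designated members $-\underline y_i$, $\overline y_i$ as outputs. It is *correct* on a family of systems with this midpoint if $X\subseteq[\underline y,\overline y]$ for each of them. Failure is expressed by infinite bounds. Nothing is charged for constructing the program from the midpoint.

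To see that interval arithmetic is covered, represent $[a,b]$ by $(-a,b)$ and the empty set by $(-\infty,-\infty)$. Inclusion becomes the componentwise order, and the data of (1.1) become nondecreasing functions of the radii. Each inclusion isotone operation on two intervals then takes two instructions. This applies to $+,-,\times,/$, intersection, interval hull and ranges of arbitrary bivariate functions, with or without outward rounding. An undefined quotient is taken to be the whole line.

We need two published results on sunflowers. Let $N$ be a random subset of a finite set $U$. A family of at least two sets with intersection $K$ is an *$\varepsilon$-sunflower* if, with probability at least $1-\varepsilon$, one of its members $T$ satisfies $T\setminus K\subseteq N$. Below, $0<\varepsilon\le1/2$, and $c_1,c_2$ are absolute constants.

**Proposition 1** ([3], [16]) *Let $N$ contain each element independently with probability $p\le 1/2$, and let $r\ge c_1p^{-1}\log(\ell/\varepsilon)$. Then each family of more than $r^\ell$ sets of size $\ell$ contains an $\varepsilon$-sunflower.*

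This form follows from [4, Theorem 3], applied to the sets $T\setminus K$ with $T\supseteq K$, where $K$ is a maximal set lying in more than $r^{\ell-|K|}$ members. The case $|K|=\ell-1$ is immediate.

Next let $U$ be the set of the $k^2$ edges of the complete bipartite graph $K_{k,k}$. Colour the vertices red and blue, with an odd number of red ones. We call the set of edges whose ends have equal colours an *unbalanced graph*. Note that the two sides contain different numbers of red vertices.

**Proposition 2** ([5, Lemma 2]) *Let $N$ be the unbalanced graph of a uniformly random such colouring, and let $r\ge c_2\ell\log^2(\ell/\varepsilon)$. Then each family of more than $r^\ell$ matchings of size $\ell$ contains an $\varepsilon$-sunflower.*

The following lemma adapts the approximation argument of [5] to real values. Subsets of $U$ are given to a program as 0–1 vectors.

**Lemma 1** *Let $\mathcal T$ be a family of subsets of $U$ that contains all singletons and is closed under taking subsets. Let $P\in\mathcal T$ and $N\subseteq U$ be random. Let $w\ge1$ be an integer, $r\ge1$, and suppose that for $1\le\ell\le4w$:*

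1. *$\Pr[T\subseteq P]\le q^\ell$ for each $T\in\mathcal T$ of size $\ell$;*
2. *each family of more than $r^\ell$ members of $\mathcal T$ of size $\ell$ contains an $\varepsilon$-sunflower.*

*Let $F$ be computed by an isotone program of length at most $s$, where*

$$qr\le\tfrac14,\qquad 2s(qr)^w\le1,\qquad 4s\varepsilon(|U|+1)^{4w}\le1. \tag{2.1}$$

*Then $F(N)\ge\min_PF(P)$ with probability at least $3/4$, the minimum being taken over the possible values of $P$.*

*Proof.* An *approximator* is a family $\mathcal A\subseteq\mathcal T$ containing $\emptyset$, together with values $v(T)\in\overline R$ for $T\in\mathcal A$. It defines the nondecreasing function

$$\mathcal A(S)=\max\{v(T);\ T\in\mathcal A,\ T\subseteq S\}.$$

Call it *small* if its members have size at most $w$ and, for each $\ell$, at most $r^\ell$ of them have size $\ell$. We assign a small approximator $\mathcal A_g$ to each instruction $g$. Inputs and constants are represented exactly.

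Let $g=\varphi(g_1,\dots,g_4)$, where the arguments have approximators $\mathcal A_1,\dots,\mathcal A_4$. Let $\mathcal B$ consist of those unions $T=T_1\cup\dots\cup T_4$, $T_i\in\mathcal A_i$, that belong to $\mathcal T$, with $v(T)=\varphi(\mathcal A_1(T),\dots,\mathcal A_4(T))$. By monotonicity,

$$\mathcal B(S)\le\varphi(\mathcal A_1(S),\dots,\mathcal A_4(S)) \tag{2.2}$$

for all $S$. Equality holds for $S\in\mathcal T$, as is seen by choosing each $T_i\subseteq S$ to attain $\mathcal A_i(S)$.

We now treat the sizes $\ell=4w,\dots,1$ in this order. While more than $r^\ell$ members have size $\ell$, choose an $\varepsilon$-sunflower among them, with intersection $K$, and let $T^*$ be a member of it of least value. Remove $T^*$ alone. Insert $K$ with the value $v(T^*)$, keeping the old value of $K$ if it has a larger one.

Such a step never decreases $\mathcal B(S)$. It increases $\mathcal B(N)$ only if $N$ contains $K$ but no member of the sunflower, which has probability at most $\varepsilon$. Since $|K|<\ell$, no set is removed twice, so there are at most $(|U|+1)^{4w}$ steps.

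Finally delete all members of size greater than $w$ to obtain $\mathcal A_g$. This never increases the function. It changes the value at $P$ with probability at most $\sum_{\ell>w}(qr)^\ell\le(qr)^w$.

Let $\mathcal A$ be the approximator of the output. By induction along the program, (2.1) and (2.2) give

$$\Pr[F(P)\le\mathcal A(P)]\ge\tfrac12,\qquad \Pr[F(N)\ge\mathcal A(N)]\ge\tfrac34 .$$

The set $P$ contains a nonempty member of $\mathcal A$ with probability at most $\sum_{\ell\ge1}(qr)^\ell\le1/3$. Hence $F(P)\le\mathcal A(\emptyset)$ for some $P$. Since $\mathcal A(N)\ge\mathcal A(\emptyset)$ always holds, the assertion follows. □

**Lemma 2** *Let $k$ be sufficiently large, and let a function $F$ of the edge sets of $K_{k,k}$ be computed by an isotone program of length at most $3\cdot2^{k^{3/10}}$. Then $F(N)\ge F(P)$ for some unbalanced graph $N$ and some perfect matching $P$.*

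*Proof.* Let $\mathcal T$ consist of all matchings, and let $P$ be a uniformly random perfect matching. Since $(k-\ell)!/k!\le(3/k)^\ell$, we may take $q=3/k$. Put $w=\lceil k^{3/10}\rceil$ and $s=3\cdot2^w$, and define $\varepsilon$ by equality in the last condition of (2.1). Then $\log(4w/\varepsilon)=O(w\log k)$, so Proposition 2 allows $r=O(w^3\log^2k)=o(k)$. Thus (2.1) holds for large $k$, and Lemma 1 applies. □

A single eigenvalue separates the same two kinds of graphs. For a matrix $G$ indexed by the edges, let $G_S$ be its principal submatrix on $S$.

**Lemma 3** *Let $\lambda=1+1/(2k^3)$. There is a rational symmetric positive definite $k^2\times k^2$ matrix $G$ such that*

- *$G_Pe=\lambda e$ and $\|G_P\|=\lambda$ for each perfect matching $P$,*
- *$\|G_N\|\le1$ for each unbalanced graph $N$.*

*Proof.* For $z\in R^U$, let $\sigma_v$ be the sum of $z$ over the edges at the vertex $v$, and let $\sigma=e^Tz/k$. Define $G$ by

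$$z^TGz=\|z\|^2+\frac{\sigma^2}{2k^2}-\frac1{4k}\sum_v(\sigma_v-\sigma)^2 .$$

As $\sum_v(\sigma_v-\sigma)^2\le\sum_v\sigma_v^2\le2k\|z\|^2$, the matrix is positive definite.

If $z$ is supported on $P$, then $\sum_v(\sigma_v-\sigma)^2=2(\|z\|^2-k\sigma^2)$. Hence

$$G_P=\Big(1-\frac1{2k}\Big)I+\frac{k^2+1}{2k^4}\,ee^T,$$

which gives the first assertion.

Let $z$ be supported on $N$. Put $\phi_v=1/2$ for red left and blue right vertices, and $\phi_v=-1/2$ otherwise. The values at the ends of each edge of $N$ cancel, so $\sum_v\phi_v\sigma_v=0$. Moreover, $\sum_v\phi_v$ is the difference between the numbers of red vertices on the two sides, a nonzero integer. Therefore

$$\sigma^2\le\Big(\sum_v\phi_v(\sigma_v-\sigma)\Big)^2\le\frac k2\sum_v(\sigma_v-\sigma)^2,$$

and $z^TGz\le\|z\|^2$. □

In all the constructions below, each radius is a constant or a nonnegative multiple of one bit of a set $S\subseteq U$. A program of length $s$ in the radii then yields programs of length at most $3s$ that compute $\overline y_1$ and $\overline y_1-\underline y_1$ from $S$. A system of size less than $n$ is completed by equations $x_i=0$.

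## 3 Main results

**Theorem 1** *For each sufficiently large $s$ and each $n\ge\log^7s$ there is a family $\mathcal F$ of rational systems (1.1) of size $n$, with a common midpoint, diagonal $\Delta$ and $\delta=0$, that has the following properties.*

*(a) Each system in $\mathcal F$ is regular, and $\underline x_1$, $\overline x_1$ are the first components of the solutions of $(A_c+\Delta)x=b_c$ and $(A_c-\Delta)x=b_c$, respectively.*

*(b) Each isotone program of length at most $s$ that is correct on $\mathcal F$ returns $\overline y_1=+\infty$ for some system in $\mathcal F$ for which even*

$$[A_c-\kappa\Delta,\ A_c+\kappa\Delta],\qquad \kappa=\frac{n}{\log^7s},$$

*is regular.*

**Comments.** 1) For $s=n^C$ we get $\kappa=n/(C\log n)^7$. Section 5 shows that $\kappa=6n$ is impossible. 2) For $s=\lfloor2^{n^{1/7}}\rfloor$ we get $\kappa\ge1$. Thus a finite bound on $x_1$ throughout $\mathcal F$ requires more than $2^{n^{1/7}}$ isotone instructions, while the exact bounds require two Gaussian eliminations. 3) The program need not be correct outside $\mathcal F$. 4) Multiplying all data by a small constant makes the intervals arbitrarily narrow.

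*Proof.* Put $k=\lceil\log^{10/3}s\rceil$ and $L=\lfloor(n-1)/k^2\rfloor$. For large $s$ we have $L\ge n/(2k^2)$. Take $G$ and $\lambda$ from Lemma 3. The gap between $1$ and $\lambda$ is tiny, and we amplify it by giving each edge $L$ uncertain coefficients. Let

$$M=G\otimes ee^T+I\otimes W,\qquad W_{ij}=\operatorname{sgn}(i-j)\quad(i,j=1,\dots,L).$$

The matrix $W$ is known as an extremal example in Rump's work on the sign-real spectral radius [19]. The rows and columns of $M$ are indexed by pairs $(u,j)$, where $u$ is an edge.

*Step 1: an identity.* Let $\omega\in\{0,1\}$ and $z=\omega e+My$. Define

$$v_u=\sum_jy_{uj},\qquad a=\omega e+Gv,\qquad c_{uj}=a_u+\sum_{i\le j}y_{ui}-\sum_{i>j}y_{ui}\quad(0\le j\le L).$$

Then, for $1\le j\le L$,

$$c_{uj}=z_{uj}+y_{uj},\qquad c_{u,j-1}=z_{uj}-y_{uj},\qquad c_{u0}=a_u-v_u,\qquad c_{uL}=a_u+v_u. \tag{3.1}$$

It follows that $M$ is nonsingular. Indeed, if $My=0$, then $0=y^TMy=v^TGv$, so $v=0$. With $\omega=0$, (3.1) gives $c_{u0}=0$ and $c_{uj}=-c_{u,j-1}$. Hence all $c_{uj}$ vanish and $y=0$.

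*Step 2: the family.* Let

$$A_c=\begin{pmatrix}1&-e^TM^{-1}\\0&M^{-1}\end{pmatrix},\qquad b_c=\begin{pmatrix}-e^TM^{-1}e\\M^{-1}e\end{pmatrix}.$$

For an edge set $S$ and $0<t<1$, let $\Delta(S,t)$ be the diagonal matrix with the entry $t$ at the positions $(u,j)$, $u\in S$, and zeros elsewhere. Put

$$h(t)=\tanh(L\operatorname{artanh}t)<1 .$$

The family $\mathcal F$ consists of the systems with $\Delta=\Delta(S,t)$ and $\delta=0$, where $t$ is rational and $h(t)\|G_S\|<1$.

*Step 3: proof of (a).* Take a system in $\mathcal F$ and a matrix $A=A_c-\operatorname{diag}(0,p)$ in it. Write $x=(x_1,z)$ and $y=M^{-1}(z-\omega e)$. Then $Ax=\omega b_c$ is equivalent to

$$x_1=e^Ty,\qquad y_{uj}=p_{uj}z_{uj}.$$

By (3.1),

$$c_{uj}=\frac{1+p_{uj}}{1-p_{uj}}\,c_{u,j-1}.$$

Composing these relations over $j$ and using the last two identities of (3.1), we obtain

$$v_u=h_ua_u,\qquad h_u=\tanh\sum_j\operatorname{artanh}p_{uj}.$$

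Let $H=\operatorname{diag}(h_u)$. Then $(I-HG)v=\omega He$. Since $H$ vanishes outside $S$ and $|h_u|\le h(t)$, we have $\varrho(HG)\le h(t)\|G_S\|<1$.

For $\omega=0$ this forces $v=0$ and $a=0$. Then all $c_{uj}$ vanish, and $x=0$. So $A$ is nonsingular.

For $\omega=1$ we get $a=(I-GH)^{-1}e$ and

$$x_1=e^T(I-HG)^{-1}He. \tag{3.2}$$

Differentiating $v=H(e+Gv)$ gives $dv=(I-HG)^{-1}(dH)a$. Since $e^T(I-HG)^{-1}=a^T$, we find $\partial x_1/\partial h_u=a_u^2\ge0$. Thus $x_1$ is nondecreasing in each $p_{uj}$, which proves (a).

*Step 4: proof of (b).* Choose a rational $\tau\in[1/(3\kappa),1/(2\kappa)]$. Since $k^2\le4\log^{20/3}s$,

$$L\tau\ge\frac{\log^7s}{6k^2}\ge\frac{\log^{1/3}s}{24}.$$

Now $h(\tau)\ge1-2\exp(-2L\tau)$, whereas $1-1/\lambda=1/(2k^3+1)$ is of order $\log^{-10}s$. Hence $h(\tau)>1/\lambda$ for large $s$. Define $t^*<\tau$ by $h(t^*)=1/\lambda$.

Given a program as in (b), let $F(S)$ be its output $\overline y_1$ at the radii $\Delta(S,\tau)$, $\delta=0$. Let $P$ be a perfect matching and let $t<t^*$ be positive and rational. The system with $\Delta(P,t)$ belongs to $\mathcal F$. Monotonicity of the program, its correctness, (3.2) and Lemma 3 give

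$$F(P)\ge\frac{k\,h(t)}{1-\lambda h(t)} .$$

Letting $t\to t^*$, we find $F(P)=+\infty$ for every $P$.

By Lemma 2, $F(N)=+\infty$ for some unbalanced graph $N$. As $\|G_N\|\le1$, the systems with $\Delta(N,\tau)$ and $\Delta(N,1/2)$ both belong to $\mathcal F$. The program fails on the first. The second is regular, and $\kappa\Delta(N,\tau)\le\Delta(N,1/2)$. □

For strongly regular systems failure can be avoided, and the question becomes one of accuracy.

**Theorem 2** *For each sufficiently large $s$ and each $n\ge\log^{17}s$ there is a family of rational systems of size $n$, with a common midpoint and unit upper triangular $A^I$ (so that $\varrho(|A_c^{-1}|\Delta)=0$), that has the following property. For each isotone program of length at most $s$ that is correct on the family, some system in it satisfies*

$$\overline x_1-\underline x_1\le1,\qquad \overline y_1-\underline y_1\ge2^{\,n/\log^{17}s}.$$

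*Proof.* Take $k$, $G$, $\lambda$ as before, and put $\nu=\lfloor(n-1)/(2k^2)\rfloor$. For an edge set $S$, let $H_1,\dots,H_\nu$ be independent diagonal matrices with entries in $[-1,1]$ on $S$ and zero elsewhere. Consider the equations

$$z^0=\frac{e}{2k^2},\qquad y^i=H_iz^{i-1}\ \ (1\le i\le\nu),\qquad z^i=Gy^i\ \ (1\le i<\nu),\qquad x_1=e^Ty^\nu .$$

With the unknowns ordered as $x_1,y^\nu,z^{\nu-1},\dots,y^1,z^0$, they form a unit upper triangular interval system whose midpoint does not depend on $S$. Its solutions satisfy

$$x_1=\frac1{2k^2}\,e^TH_\nu GH_{\nu-1}G\cdots GH_1e .$$

Only $G_S$ enters this product. By Lemma 3, $|x_1|\le1/2$ if $S$ is an unbalanced graph, while $x_1$ takes both values $\pm\lambda^{\nu-1}/(2k)$ if $S$ is a perfect matching.

Lemma 2, applied to $F=\overline y_1-\underline y_1$, therefore yields an unbalanced graph with $F\ge\lambda^{\nu-1}/k$. For large $s$ we have $\nu-1\ge n/(3k^2)$. Since $\lambda^{2k^3}\ge2$, $k^5=O(\log^{50/3}s)$ and $n\ge\log^{17}s$, it follows for large $s$ that

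$$\log F\ge\frac n{6k^5}-\log k\ge\frac n{\log^{17}s}.\qquad\square$$

The last theorem concerns systems of the shape studied in [18], here with an arbitrary nonsingular point matrix $B$ and unequal radii:

$$\begin{pmatrix}1&[-f^T,f^T]\\0&B\end{pmatrix}x=\begin{pmatrix}0\\{[-\delta',\delta']}\end{pmatrix}. \tag{3.3}$$

**Theorem 3** *For each $C\ge1$ there is $\gamma>0$ such that for all sufficiently large $n$ there are a unit upper triangular integer matrix $B$ and a rational vector $\delta'\ge0$, of size $n-1$, with the following property. For each isotone program of length at most $n^C$ that is correct on the systems (3.3) with $f\in\{0,1\}^{n-1}$, one of these systems satisfies*

$$\overline x_1-\underline x_1\le1,\qquad \overline y_1-\underline y_1\ge n^\gamma .$$

**Comments.** 1) Scaling $f$ and $\delta'$ gives any prescribed absolute overestimation for arbitrarily narrow matrices. This is the conclusion of [18], for isotone programs and the wider class (3.3), without the hypothesis P ≠ NP. 2) The theorem is false for general algorithms. For (3.3),

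$$\overline x_1=-\underline x_1=\|\operatorname{diag}(f)B^{-1}\operatorname{diag}(\delta')\|_{\infty,1},$$

where $\|Y\|_{\infty,1}=\max_{\|\xi\|_\infty\le1}\|Y\xi\|_1$, and the other exact bounds are $\pm|B^{-1}|\delta'$. By Grothendieck's inequality, semidefinite programming bounds this norm from above within the factor $1.79$ in polynomial time (Alon and Naor [2]).

*Proof.* Put $a=100$ and $\eta=\exp(-a^2/2)$. Fix an integer $D$, and set $w=\lfloor D^{1/3}/4\rfloor$ and $\mu=5\sqrt{(\ln D)/D}$. We take $D$ so large that

$$w\ge6C\log D+1,\qquad 4w\mu\le a^{-2},\qquad D\eta\ge3a,$$

and that a sum of $D$ independent random signs is at least $a\sqrt D$ with probability at least $\eta/(3a)$. The last requirement can be met by the central limit theorem.

Let $j$ be the largest integer with $2D^{5j}\le n$. For large $n$ we have $n\le D^{6j}$. Put

$$m=D^{5j},\qquad V=D^{2j},\qquad p=(8\eta)^j,\qquad Z=pm(2D)^j.$$

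Note that $Z\ge V^2$.

*Step 1: a random matrix.* Split each $\theta\in\{-1,1\}^{jD}$ into blocks $\theta_1,\dots,\theta_j$ of length $D$, and let

$$\psi(\theta)=\bigotimes_{i=1}^j(\theta_i\otimes\theta_i)\in\{-1,1\}^V .$$

Choose independent uniform $\zeta^u\in\{-1,1\}^{jD}$ for $u\in U=\{1,\dots,m\}$. Define

$$\Phi(S)=\max_{\xi\in\{-1,1\}^V}\sum_{u\in S}|\psi(\zeta^u)^T\xi|,\qquad P_\theta=\{u;\ \theta_i^T\zeta^u_i\ge a\sqrt D\text{ for all }i\}.$$

Let $N$ contain each $u$ independently with probability $p$. We claim that, with probability tending to $1$ as $j\to\infty$, the vectors $\zeta^u$ satisfy:

- (i) $(\zeta^u)^T\zeta^v\le\mu jD$ for all $u\ne v$;
- (ii) $|P_\theta|\ge\frac12(\eta/(3a))^jm$ for all $\theta$;
- (iii) $\Pr_N[\Phi(N)\le6Z]\ge\frac12$.

By Hoeffding's inequality, (i) fails with probability at most $m^2D^{-25j/2}$. The expected size of $P_\theta$ is at least $(\eta/(3a))^jm\ge D^{4j}$. Hence, by Chernoff's bound, (ii) fails with probability at most $2^{jD}\exp(-D^{4j}/8)$.

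For (iii), fix $\xi$. The entries of $\psi(\zeta)$ are monomials in independent signs, so the product of any two has mean $0$ or $1$. Therefore

$$\mathbb E\,(\psi(\zeta)^T\xi)^2\le\mathbb E\,(\psi(\zeta)^Te)^2\le(3D^2)^j .$$

With respect to the $\zeta^u$ and $N$ together, $V^{-1}\sum_{u\in N}|\psi(\zeta^u)^T\xi|$ is thus a sum of independent variables in $[0,1]$ with total mean at most $Z/V$. By Chernoff's bound it exceeds $6Z/V$ with probability at most $2^{-6Z/V}\le2^{-6V}$. A union bound over $\xi$ and Markov's inequality prove the claim. From now on the $\zeta^u$ are fixed and satisfy (i)–(iii).

*Step 2: application of Lemma 1.* Let $P=P_\theta$ for uniform $\theta$, and let $T\subseteq U$ have size $\ell\le4w$. By (i), the vector $\zeta=\sum_{u\in T}\zeta^u$ satisfies $\|\zeta\|^2\le\ell jD(1+a^{-2})$. If $T\subseteq P$, then $\theta^T\zeta\ge\ell ja\sqrt D$. Hoeffding's inequality gives

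$$\Pr[T\subseteq P]\le\exp\Big(-\frac{\ell ja^2}{2(1+a^{-2})}\Big)\le q^\ell,\qquad q=(2\eta)^j .$$

Let $\mathcal T$ consist of all subsets of $U$. Put $s=3n^C$ and $r=2^j/p$, and define $\varepsilon$ by equality in the last condition of (2.1). Then $\log(4w/\varepsilon)=O(j)$, so Proposition 1 supplies the second hypothesis of Lemma 1 for large $j$. Also $qr=2^{-j}$ and $2s(qr)^w\le6\cdot2^{-j}$, so (2.1) holds.

*Step 3: the system.* Choose a rational $\beta\in[1/(24Z),1/(12Z)]$. For $S\subseteq U$, the equations

$$x_1+\sum_{u\in S}[-1,1]\,z_u=0,\qquad z_u-\psi(\zeta^u)^T\xi=0\quad(u\in U),\qquad \xi=[-\beta e,\beta e]$$

have the form (3.3), and $\overline x_1-\underline x_1=2\beta\Phi(S)$. Let $F(S)=\overline y_1-\underline y_1$.

Taking $\xi=\psi(\theta)$ in the definition of $\Phi$ shows that $\Phi(P_\theta)\ge(a^2D)^j|P_\theta|$. By correctness and (ii), for every $\theta$ and large $j$,

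$$F(P_\theta)\ge\frac{(a\eta D/3)^jm}{24Z}=\frac1{24}\Big(\frac a{48}\Big)^j\ge2^j .$$

By Lemma 1 and (iii), some $N$ satisfies both $F(N)\ge2^j$ and $2\beta\Phi(N)\le1$. Since $n\le D^{6j}$, the theorem holds with $\gamma=1/(6\log D)$. □

## 4 Application 1: elimination, iteration and preconditioning

The interval Gaussian algorithm is an isotone program whenever its pivot order is determined by the midpoint. On the triangular systems of Theorems 2 and 3 this includes partial pivoting. A prescribed number of Gauss–Seidel or Krawczyk sweeps, started from an enclosure computed by an isotone program, is again such a program. All of these may be preceded by any preconditioners, factorizations or changes of variables computed from the midpoint.

Bad examples for each single method are easy to find. The theorems show that no combination of them of polynomial total length avoids all bad examples.

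A limited dependence on the radii does not help either. Suppose that an algorithm inspects the radii in an arbitrary way and then runs one of $K$ isotone programs of length $s$, each correct on the whole family. Its answer contains the intersection of all $K$ answers, which is computed by a correct isotone program of length $K(s+2n)$. The theorems apply with this length.

## 5 Application 2: explicit bounds

Let $Q=|A_c^{-1}|\Delta$ and $x_c=A_c^{-1}b_c$. For $\varrho(Q)<1$, the classical enclosure considered in [18] is $[x_c-d,x_c+d]$, where

$$d=(I-Q)^{-1}|A_c^{-1}|(\Delta|x_c|+\delta). \tag{5.1}$$

The matrix $Q+Q^2+\cdots$ is obtained by the $n$ elimination steps

$$q_{ij}\leftarrow q_{ij}+q_{il}(1-q_{ll})^{-1}q_{lj}\qquad(l=1,\dots,n).$$

A pivot $q_{ll}\ge1$ occurs exactly when $\varrho(Q)\ge1$, and in that case we return infinite bounds. So (5.1) is an isotone program of length $O(n^3)$. The Hansen–Bliek–Rohn enclosure in the form of [13] is one of length $O(n^4)$, because its auxiliary quantities result from the same elimination with one index left out.

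The simple bound (5.1) is nearly optimal in the worst case in two respects.

First, Rump [20] proved that if $\varrho(Q)>0$, then $[A_c-t\Delta,A_c+t\Delta]$ contains a singular matrix for some $t\le(3+2\sqrt2)n/\varrho(Q)$; see [22] for a recent sharpening. Hence (5.1) is finite whenever $[A_c-6n\Delta,A_c+6n\Delta]$ is regular. By Theorem 1, no isotone program of polynomial length improves this guarantee by more than a factor $O(\log^7n)$.

The same limit applies to sufficient conditions for regularity of the form $F(\Delta)\le0$, where $F$ is computed by an isotone program. In the proof of Theorem 1 the systems with radii $\Delta(P,\tau)$ have unbounded solution sets, so $F>0$ there. By Lemma 2, the condition also rejects some $\Delta(N,\tau)$.

Second, the exponent in Theorem 2 is optimal up to the polylogarithmic factor.

**Proposition 3** *If $\varrho(Q)=0$, then $2d_i\le4^n(\overline x_i-\underline x_i)$ for each $i$.*

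*Proof.* For $A=A_c-E$ and $b=b_c+\beta$,

$$x-x_c=\sum_{l\ge0}(A_c^{-1}E)^lA_c^{-1}(Ex_c+\beta).$$

Form a digraph on $n$ column nodes and $n$ row nodes. It has an arc from column $u$ to row $v$ if $(A_c^{-1})_{uv}\ne0$, and an arc from row $v$ to column $u$ if $\Delta_{vu}>0$. It is acyclic because $Q$ is nilpotent.

The terms of the expanded $i$th component correspond to paths starting at column $i$. Such a path is determined by its node set. Hence there are at most $2^{2n-1}$ terms, and they are multiples of distinct multilinear monomials in the entries of $E$ and $\beta$.

Average $x_i-(x_c)_i$ against the sign of one monomial over the vertices of the data box. This shows that each term has modulus at most $\max_X|x_i-(x_c)_i|\le\overline x_i-\underline x_i$ at the vertices. The sum of these moduli is $d_i$. □

## 6 Application 3: resistor networks

The same obstruction appears in tolerance analysis. Put conductances $g_u$ on the edges of $K_{k,k}$. Let a unit current enter at each left vertex and leave at each right vertex. By Thomson's principle, the dissipated power is

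$$\mathcal E(g)=\min\Big\{\sum_uz_u^2/g_u;\ \sigma_v=1\text{ for all }v\Big\},$$

with $\sigma_v$ as in Lemma 3. It is nonincreasing in $g$, so its range over a box is found by analysing two networks.

Fix $0<\eta<1$. Let $g_u\in[\eta,1]$ for $u\in S$, and $g_u=\eta$ otherwise. If $S$ is a perfect matching, the minimal power is at most $k$. If $S$ is an unbalanced graph, a net current of at least $1$ passes between the two colour classes, through edges of conductance $\eta$. The minimal power is then at least $1/(\eta k^2)$.

Now take any straight-line interval computation that encloses $\mathcal E$ on these boxes and uses at most $2^{k^{3/10}}$ inclusion isotone binary operations, with $k$ large. Apply Lemma 2 to the negative of its lower bound. For some unbalanced graph this lower bound is at most $k$, and hence at most $\eta k^3$ times the true minimum. Since $\eta$ is arbitrary, no rewriting of the network equations of this length guarantees any fixed fraction of the minimal power.

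## 7 Concluding remark

The results are asymptotic worst-case statements, and neither the constants nor the exponents $7$ and $17$ have been optimized. They do not cover algorithms that use the radii freely in a nonmonotone way, for example by solving endpoint systems, by recentring after adaptive bisection, or by semidefinite programming. Theorems 1 and 3 show that some step outside the isotone model is necessary: there are families on which such steps give exact or nearly exact bounds in polynomial time and every isotone program of polynomial length does not. The best factor attainable by isotone programs of polynomial length on the systems (3.3) remains open.
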